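\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Estimating the Marginal Likelihood at Polynomial Cost from Mostly Unconverged Chains on Gaussian-Augmented Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of the marginal likelihood usually start from Markov chain Monte Carlo (MCMC) output that may not have converged. Importance sampling can correct such output, but a proposal fitted to the draws can require a sample size exponential in the number $d$ of parameters. We show how to make the correction at polynomial cost for every posterior with sub-Gaussian radius $R$ and finest scale $r$, however many modes it has. The sampler is run on the posterior augmented by Gaussian pseudo-observations, whose covariances are built from the directions of the draws. The estimator is unbiased for every sampler and needs only a nonnegative unbiased estimate of the likelihood. Suppose that this estimate has bounded relative variance, and that on each augmented posterior each of a set of independent chains converges with probability $\gamma$, to total variation error $(d\log ed)^{-1/2}$. The other chains are arbitrary and unidentified. Then relative error $\eps$ costs $(2dR/r\eps)^{O(1/\gamma)}$ chain runs and operations. A similar bound holds for Gaussian approximations that miss the mean by a bounded number of their standard deviations and overstate the total variance by at most a bounded factor. In contrast, every method based on likelihood evaluations and draws from power posteriors or likelihood-constrained priors needs $e^{\Omega(d)}$ calls in the worst case, even when the densities of the draws are correct to within one percent. The constant in our exponent is large, so the results concern complexity and not practical running time.
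\end{abstract}

\section{Introduction}

Does practice change the speed of processing, or only the level of caution? Do people differ in their preferences, or only in their consistency? Questions of this kind are answered by comparing hierarchical models, and the Bayesian comparison requires the marginal likelihood of each model. This is an integral over tens or hundreds of parameters. It is nearly always computed from MCMC output, and the analyst can seldom be sure that the chains have converged. Some may be stuck far from the posterior, and those that reach it may give its modes the wrong weights.

\citet{Tran} argue that importance sampling (IS) is the way to protect a model comparison from such failures. Their IS$^2$ method uses the MCMC draws only to fit a proposal density, and so is unbiased whatever the quality of the draws. They contrast it with bridge sampling and thermodynamic integration, which inherit the sampler's bias, and they conjecture that short parallel chains, run without regard to convergence, can replace a long converged run. Unbiasedness, however, says nothing about cost. In high dimensions a fitted proposal can be exponentially inefficient even when the draws are exact. The question behind their proposal is therefore whether the errors of an unconverged sampler can be removed with a feasible amount of computation.

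Our article shows that they can be removed at polynomial cost, provided that the sampler \emph{covers} its target. It is enough that a fixed fraction of the chains converge, say one in a hundred, and we need not know which. We require this of the sampler when it is run on the posterior augmented by Gaussian pseudo-observations of the parameters, which amounts to multiplying the prior by a Gaussian factor. There are three main results.
\begin{enumerate}
\item[a)] The estimator is unbiased and simulation consistent for every sampler. It has an asymptotically valid standard error whenever plain sampling from the prior has finite variance (Theorem~\ref{thm:robust}).
\item[b)] Under the coverage condition, its cost is polynomial in the dimension, the inverse accuracy, the relative second moment of the likelihood estimate, and the ratio of the largest to the smallest scale of the posterior. The degree is proportional to the reciprocal of the fraction of converged chains. Neither log-concavity nor approximate normality is assumed. The sampler may also be replaced by a Gaussian approximation that satisfies a condition on its mean and total variance (Theorem~\ref{thm:main}).
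\item[c)] No such result holds for methods whose only samples come from power posteriors or likelihood-constrained priors. An arbitrarily small fixed error in those samples forces a worst-case cost exponential in the dimension (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:model} sets out the problem and reviews earlier work. Section~\ref{sec:method} describes the estimator and states its properties. Section~\ref{sec:apps} applies them to two kinds of unreliable output and gives the lower bound. Section~\ref{sec:disc} discusses limitations. In the Appendix, Section~\ref{app:exp} treats posterior expectations, Section~\ref{app:tech} states the technical results, and Section~\ref{app:proofs} gives all the proofs.

\section{Marginal Likelihood Estimation from Unreliable Samples}\label{sec:model}

Let $\theta\in\R^d$ have a prior density $p(\theta)$ that we can evaluate and sample from. For data $y$, the marginal likelihood and the posterior are
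\[
p(y)=\int p(y|\theta)p(\theta)\,d\theta\in(0,\infty),\qquad \pi(\theta)=p(y|\theta)p(\theta)/p(y).
\]
In a hierarchical model for $S$ subjects with random effects $\alpha_j$, the likelihood
\[
p(y|\theta)=\prod_{j=1}^S\int p(y_j|\alpha_j,\theta)p(\alpha_j|\theta)\,d\alpha_j
\]
is intractable. As in \citet{Tran}, we suppose that it has a nonnegative unbiased estimator $\wh p(y|\theta)$, and we put
\[
V=\int \E\big[\{\wh p(y|\theta)/p(y|\theta)\}^2\big]\pi(\theta)\,d\theta .
\]
If each subject's integral is estimated independently by IS with $N$ particles, and the weights have relative variance at most $\bar v$, then $V\le(1+\bar v/N)^S$. Thus $N\ge S\bar v$ gives $V\le e$. Alternatively, the random effects can be included in $\theta$, and then $V=1$.

Bridge sampling \citep{Meng,Gronau} treats the MCMC output as a sample from the posterior, as does its finite-sample theory \citep{Micaletto}. Thermodynamic integration \citep{Gelman,Evans} and nested sampling \citep{Skilling} make the same assumption along a sequence of distributions, and the method of \citet{Chib} makes it for a sequence of conditional distributions. The general reductions from integration to sampling \citep{JVV,SVV} have polynomial cost, but errors accumulate over their stages, so they ask for a sampling error that vanishes polynomially with the dimension. Such samplers are available for log-concave posteriors \citep[see][]{Ge}, which hierarchical models rarely have.

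IS with a fitted proposal does not trust the draws, but it relies on the parametric family. If $\pi$ is a product of $d$ copies of a non-normal density, its Kullback--Leibler divergence from the best normal proposal is proportional to $d$. The sample size that IS requires is typically exponential in this divergence \citep{CD}.

The closest classical result is the theorem of \citet{SJ}, recently extended by \citet{Rohatgi}, that rough \emph{values} of the normalizing constants of all subproblems can be boosted to accurate ones. An unconverged chain supplies no such values, because the density of its output is unknown. Hashing \citep{Stockmeyer} can exploit very weak samplers on discrete spaces, but they must cope with random parity constraints, which fragment the target. A Gaussian factor is a much milder change. For example, it preserves log-concavity and normal full conditionals.

Our construction builds on stochastic localization \citep{Eldan}, viewed as a sequence of noisy observations of the parameter \citep{EM}. Eldan's process shapes the noise by the exact posterior covariance, and the expected posterior variance then decays at a dimension-free rate \citep[see][]{Alberts}. Samplers based on localization generally use isotropic noise with an approximation to the posterior mean \citep{EMS,Grenioux,Davies}. What we add is that shaping the noise by the sampler's own output makes the importance weights insensitive to the sampler's errors, even when most of that output is arbitrary. Our model of such output is akin to that of \citet{CSV} for untrusted data.

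\section{Estimating the Marginal Likelihood by Localized IS$^2$}\label{sec:method}

\subsection{The estimator}

Write $\phi(\cdot\,;m,\Sigma)$ for the $\N(m,\Sigma)$ density and $|\cdot|$ for the Euclidean norm. Given pseudo-observations $v_0,v_1,\dots$ with covariance matrices $\Sigma_0,\Sigma_1,\dots$, the \emph{augmented posteriors} are
\begin{equation}\label{eq:aug}
\pi_k(\theta)\propto p(y|\theta)\,p(\theta)\prod_{j<k}\phi(v_j;\theta,\Sigma_j),\qquad \pi_0=\pi .
\end{equation}
A \emph{pilot} is any procedure that attempts to approximate $\pi_k$. Its output may depend on the model, the data and the \emph{history}, by which we mean the earlier pseudo-observations and pilot outputs of the current replicate. It has no other input. In particular, chains may be started from the draws of an earlier round.

The algorithm maintains a centre $c_k$, and reduces the pilot's output to a pair $(m_k,C_k)$. If the pilot returns points $\vartheta_1,\dots,\vartheta_n$, we put
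\begin{equation}\label{eq:sign}
m_k=c_k,\qquad C_k=\frac1n\sum_{i=1}^n u_k(\vartheta_i)u_k(\vartheta_i)'+\frac Id,\qquad u_k(\theta)=\frac{\theta-c_k}{|\theta-c_k|},
\end{equation}
with $u_k(c_k)=0$. The first term of $C_k$ is the spatial sign covariance matrix \citep{Visuri}. If the pilot returns a Gaussian approximation $\N(m_k,B_k)$ with $B_k$ positive definite, we keep $m_k$ and put
\begin{equation}\label{eq:gauss}
C_k=B_k/\tr B_k+I/d .
\end{equation}
In both cases, whatever the pilot does,
\begin{equation}\label{eq:C}
C_k\succeq I/d\qquad\text{and}\qquad \tr C_k\le2 .
\end{equation}

The inputs are a starting centre $c_0$, two lengths $0<r\le R$, and an accuracy $\eps\in(0,1)$. With an absolute constant $\kappa_0$ fixed in Section~\ref{app:tech}, let
\begin{equation}\label{eq:tuning}
A=\frac{\kappa_0dR}{r\eps},\quad \Lambda=64\log A,\quad h=\frac1{400d^2\Lambda^3},\quad K=\Big\lceil\frac\Lambda h\Big\rceil,\quad \rho_k^2=(1-h)^kR^2,
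\end{equation}
and take $n=\lceil40(d+1)\log A\rceil$ in \eqref{eq:sign}. Algorithm~\ref{alg} gives the estimator.

\begin{algorithm}[ht]
\caption{Localized IS$^2$}\label{alg}
Repeat Steps 1--4 independently $M$ times, obtaining $(\theta_i,W_i)$, $i=1,\dots,M$.
\begin{enumerate}
\item With probability $1/2$, call the replicate \emph{defensive} and draw $\theta\sim p(\theta)$.
\item For $k=0,\dots,K-1$:
\begin{enumerate}
\item run the pilot on $\pi_k$, form $(m_k,C_k)$, and set $\Sigma_k=\rho_{k+1}^2C_k/h$;
\item draw $v_k\sim\N(\theta,\Sigma_k)$ in a defensive replicate, and $v_k\sim\N(m_k,\Sigma_k)$ otherwise;
\item set $c_{k+1}=(1-h)c_k+hv_k$.
\end{enumerate}
\item Let
\[
\ell(x)=\prod_{k<K}\frac{\phi(v_k;x,\Sigma_k)}{\phi(v_k;m_k,\Sigma_k)},\qquad U=\int\ell(x)\,dx .
\]
If the replicate is not defensive, draw $\theta$ from the normal density $\ell/U$.
\item Compute a fresh likelihood estimate $\wh p(y|\theta)$ and the weight
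\[
W=\frac{\wh p(y|\theta)\,p(\theta)}{\frac12U^{-1}+\frac12p(\theta)} .
\]
\end{enumerate}
Return $\wh p(y)=M^{-1}\sum_{i=1}^MW_i$.
\end{algorithm}

The Gaussian integral $U$ has a closed form, and $U^{-1}$ takes the place of the fitted proposal density of IS$^2$. The weight is an importance weight on an extended space, as in \citet{Neal}, and the mixture with the prior is the defensive device of \citet{Hesterberg}. One replicate uses $K=O(d^2\log^4A)$ pilot calls, one likelihood estimate, and $O(Kd^3\log A)$ arithmetic operations.

\begin{theorem}\label{thm:robust}
For every pilot and all values of the inputs:
\begin{enumerate}
\item[(i)] $\E\,\wh p(y)=p(y)$, and $\wh p(y)\to p(y)$ almost surely as $M\to\infty$.
\item[(ii)] $\E W^2\le2\int\E[\wh p(y|\theta)^2]p(\theta)\,d\theta$. If this bound is finite, then $\sqrt M\{\wh p(y)-p(y)\}$ is asymptotically normal, and the sample variance of the $W_i$ converges almost surely to its asymptotic variance.
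\end{enumerate}
\end{theorem}

\subsection{The cost of a given accuracy}

We assume only that the posterior has a largest and a smallest scale.

\begin{assumption}\label{ass:scale}
(i) $\int\exp(|\theta-c_0|^2/R^2)\pi(\theta)\,d\theta\le e$.

(ii) $\int|\pi(\theta+x)-\pi(\theta)|\,d\theta\le|x|/r$ for all $x\in\R^d$.
\end{assumption}

For example, let the model be parameterized so that the prior is $\N(0,I)$, and let the likelihood be at most $p_{\max}$. Then $\E_\pi e^{|\theta|^2/4}\le2^{d/2}p_{\max}/p(y)$, and Jensen's inequality gives (i) with $c_0=0$ and $R^2=4[d+\log\{p_{\max}/p(y)\}]$. Part (ii) holds with $1/r=\E_\pi|\nabla\log\pi|$ for a smooth positive density, and it also allows jumps. Any larger $R$ and smaller $r$ may be used.

The pilot must satisfy one of the next two conditions in every round. Each defines a number $b$ that measures its error.

\begin{assumption}[Covering draws]\label{ass:cover}
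Given the history, the $n$ draws are independent. The average $\mu_k$ of their distributions satisfies
\[
\pi_k=w_k\,\mu_k+\nu_k,\qquad \int w_k^3\,d\mu_k\le\gamma^{-2},\qquad \nu_k(\R^d)\le\delta,
\]
for some function $w_k\ge0$ and nonnegative measure $\nu_k$, where $\gamma\in(0,1]$ and $\delta\in[0,1]$. We put $b=1/\gamma+d\delta^2\log(e/\delta)$, the second term being zero if $\delta=0$.
\end{assumption}

Here $w_k$ is the importance weight that we would use if the density of the pilot's output were known, and $\nu_k$ is posterior mass that the pilot misses. The algorithm knows neither. If $\mu_k\ge\gamma\pi_k$, the assumption holds with $\delta=0$, although the total variation distance between $\mu_k$ and $\pi_k$ may be $1-\gamma$.

\begin{assumption}[Gaussian approximations]\label{ass:gauss}
For some $b\in[0,d]$, the approximation $\N(m_k,B_k)$ and the mean $\bar\theta_k$ of $\pi_k$ satisfy
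\[
(\tr B_k)\,(m_k-\bar\theta_k)'B_k^{-1}(m_k-\bar\theta_k)\le b\,\tr\Cov(\pi_k).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Suppose that $V<\infty$, that Assumption~\ref{ass:scale} holds, and that the pilot satisfies Assumption~\ref{ass:cover} or Assumption~\ref{ass:gauss}. If
\begin{equation}\label{eq:M}
M\ge\kappa\,V\eps^{-4}A^{\kappa b},\qquad\text{then}\qquad \E\left|\frac{\wh p(y)}{p(y)}-1\right|\le\eps .
\end{equation}
\end{theorem}

The proof rests on the fact that the two tasks of the algorithm depend on different features of $C_k$. The first task is to predict the pseudo-observations. Predicting $v_k$ by $m_k$ instead of $\bar\theta_k$ costs the squared length of the error in the metric $\Sigma_k^{-1}$. The converged draws make $C_k$ large in the direction of that error, so the cost is typically of order $bh$ per round. The other draws add positive semidefinite terms to $C_k$ and cannot undo this.

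The second task is to locate $\theta$. The mean squared error of the running average $c_k$ depends on the noise only through its trace, which is bounded by \eqref{eq:C} for every pilot. The error therefore halves in $O(1/h)$ rounds, in any dimension. Each halving adds $O(b)$ to the log weight, and $O(\log A)$ halvings reach a scale on which the posterior is flat.

\section{Applying the Method to Unreliable Output}\label{sec:apps}

\subsection{Parallel chains of which few converge}

The first application is to the short parallel chains envisaged by \citet{Tran}. We keep the last state of each chain.

\begin{corollary}\label{cor:chains}
Let Assumption~\ref{ass:scale} hold and $V<\infty$. Suppose that in each round the chains are independent given the history. Suppose also that for each chain there is an event of probability at least $\gamma$, conditionally on which its output is within total variation distance $(d\log ed)^{-1/2}$ of $\pi_k$. Then Algorithm~\ref{alg} attains mean relative error $\eps$ with at most
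\[
V\Big(\frac{2dR}{r\eps}\Big)^{\kappa'/\gamma}
\]
chain runs, likelihood estimates and arithmetic operations, where $\kappa'$ is an absolute constant.
\end{corollary}

The failed chains may be stuck, may have the wrong target, or may be placed so as to mislead the algorithm. No diagnostic is used to discard them. The requirement on the successful chains does not depend on $\eps$, so the same chains deliver any accuracy.

\subsection{Variational and Laplace approximations}

The second application needs no posterior draws. Suppose that, for each augmented posterior, a Gaussian approximation has the true mean within Mahalanobis distance $\Delta$ of its own mean, measured with $B_k$. Suppose also that it overstates the total variance $\tr\Cov(\pi_k)$ by a factor of at most $\lambda$. Then Assumption~\ref{ass:gauss} holds with $b=\lambda\Delta^2$, provided that this is at most $d$.

Under Assumption~\ref{ass:scale} the cost is therefore polynomial for bounded $\lambda\Delta^2$. This is so even if the approximation is almost singular with respect to the posterior, and hence useless as an ordinary proposal. If $\lambda\Delta^2\le1/\log A$, then $O(V\eps^{-4})$ likelihood estimates suffice in any dimension, apart from those that the pilot itself uses.

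\subsection{Comparison with tempering}

Thermodynamic integration and nested sampling also run a sampler on modified targets. Their targets belong to the family
\[
\pi_{\beta,t}(\theta)\propto p(\theta)\,p(y|\theta)^\beta\,1\{p(y|\theta)>t\},\qquad\beta\ge0,\ t\ge0 .
\]
Given $(\beta,t)$, a \emph{tempered pilot of accuracy $\Delta$} returns an independent draw whose density with respect to $\pi_{\beta,t}$ lies in $[e^{-\Delta},e^\Delta]$, or reports that the constraint is empty. We allow any randomized adaptive algorithm that knows the prior. A \emph{call} is one such draw or one exact evaluation of the likelihood.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_1,\kappa_2>0$, and a prior on $[-1,1]^d$ for each $d$, such that the following holds when $0<\Delta\le1$ and $\Delta^2d\ge\kappa_1$. Suppose that an algorithm estimates $p(y)$ to relative error $1/2$ with probability at least $2/3$, for every tempered pilot of accuracy $\Delta$ and every likelihood whose posterior satisfies Assumption~\ref{ass:scale} with $c_0=0$, $R=\sqrt d$ and $r=1/7$. Then it makes at least $\exp(\kappa_2\Delta^2d)$ calls in the worst case.
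\end{theorem}

A pilot of the same accuracy for the augmented posteriors \eqref{eq:aug} satisfies Assumption~\ref{ass:cover} with $\gamma=e^{-\Delta}$ and $\delta=0$. With such a pilot, Algorithm~\ref{alg} solves the same problems at a cost polynomial in $d$. Thus the choice of intermediate targets decides whether a fixed sampling error can be corrected efficiently.

\section{General Discussion and Future Work}\label{sec:disc}

Classical IS needs a proposal that covers the posterior and whose density is known. Theorem~\ref{thm:main} shows that, under Assumption~\ref{ass:scale} and at polynomial cost, knowledge of the density can be exchanged for coverage of the Gaussian-augmented posteriors. This gives a precise form to the claim that IS makes model comparison robust to unconverged MCMC. Theorem~\ref{thm:lower} shows that the sensitivity of thermodynamic integration cannot in general be repaired by processing its samples more carefully.

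Theorem~\ref{thm:main} is a reduction. It does not say that a suitable pilot exists for every model, and its condition concerns the augmented posteriors as well as the original one. We give no way to verify the condition from the output. When it fails, the estimator is still unbiased but may be inefficient. The standard error in Theorem~\ref{thm:robust} is asymptotic, and we do not claim that it is reliable at the sample size \eqref{eq:M}.

The constants in the proof are very large. We have not optimized them or tested the algorithm numerically, and a practical version would need far fewer rounds. We also do not know whether the exponent must grow like $1/\gamma$, or whether polynomial cost is possible when the missing mass $\delta$ is a fixed constant.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
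\renewcommand{\thetheorem}{A\arabic{theorem}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

\section{Using the Method to Obtain Posterior Expectations}\label{app:exp}

The weighted draws also correct the pilot as a tool for posterior inference. Let $\bar W_i=W_i/\sum_jW_j$, with $\bar W_i=1/M$ if all the weights vanish.

\begin{theorem}\label{thm:exp}
Under the conditions of Theorem~\ref{thm:main}, including the bound on $M$, every measurable $\varphi$ with $|\varphi|\le1$ satisfies
\[
\E\Big|\sum_{i=1}^M\bar W_i\varphi(\theta_i)-\E_\pi\varphi\Big|\le2\eps .
\]
A point selected from $\theta_1,\dots,\theta_M$ with probabilities $\bar W_i$ has a distribution within total variation distance $\eps$ of $\pi$.
\end{theorem}

\section{Some Technical Results}\label{app:tech}

Fix $\kappa_0\ge30$ so large that $A\ge\kappa_0$ implies $800\Lambda^4\le A$. Put $h_1=h/(1-h)$. From \eqref{eq:tuning},
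\begin{equation}\label{eq:num}
d\le A,\qquad \frac1h\le K\le\frac{2\Lambda}h\le A^3,\qquad h_1\le\frac{10h}9,\qquad 20hd\Lambda\le\frac12,\qquad (10hd\Lambda)^2\le\frac1{2K}.
\end{equation}

Let $\omega$ be the complete history of one replicate. Let $Q$ be its law in a replicate that is not defensive, and $P_\theta$ its law in a defensive replicate with parameter $\theta$. The pilot has the same conditional distribution given the history under both laws. Hence
\begin{equation}\label{eq:RN}
P_\theta(d\omega)=\ell(\theta)\,Q(d\omega).
\end{equation}
The analysis takes place under the extended target $P(d\theta,d\omega)=\pi(\theta)\,d\theta\,P_\theta(d\omega)$.

Let $\F_k$ be generated by $v_0,\dots,v_{k-1}$ and the pilot outputs of rounds $0,\dots,k$, and let $\F_K$ be generated by $\omega$. By Bayes' rule, the conditional law of $\theta$ given $\F_k$ under $P$ is $\pi_k$. Define the $\F_k$-measurable objects
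\[
e_k(\theta)=\frac{\theta-c_k}{\rho_k},\qquad G_k=\int\exp(|e_k|^2/8)\,d\pi_k\ge1,\qquad D_k=\{\theta:|e_k(\theta)|^2\le\Lambda\}.
\]
Assumption~\ref{ass:scale} is in force in all four lemmas. The first says that no pilot can prevent the centre from finding $\theta$.

\begin{lemma}\label{lem:drift}
For every pilot, $\E_PG_k\le e$ for all $k$, and
\[
P\Big(h\sum_{k<K}(1+\log G_k)>3\Lambda\Big)\le\frac1A .
\]
\end{lemma}

Next let $\ell_k(\theta)=\phi(v_k;\theta,\Sigma_k)/\phi(v_k;m_k,\Sigma_k)$, and put
\[
L_k=\int\ell_k\,d\pi_k,\qquad L_k^*=\int_{D_k}\ell_k\,d\pi_k,\qquad L=\prod_{k<K}L_k=\int\ell\,d\pi .
\]
Given $\F_k$, the density of $v_k$ under $P$ relative to $Q$ is $L_k$. The next lemma is the only place where the quality of the pilot is used directly.

\begin{lemma}\label{lem:step}
Let $s_k=64bh(1+\log G_k)+1/K$, and let $E_k\in\F_k$ be the event that $\E_Q[(L_k^*)^2|\F_k]\le e^{s_k}$. Under Assumption~\ref{ass:cover} or Assumption~\ref{ass:gauss}, $P(\bigcap_{k<K}E_k)\ge1-1/A$.
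\end{lemma}

\begin{lemma}\label{lem:path}
Under Assumption~\ref{ass:cover} or Assumption~\ref{ass:gauss}, for every $\eta>0$,
\[
P\big(L>4e\,\eta^{-1}\exp(192b\Lambda)\big)\le\eta+3/A .
\]
\end{lemma}

The last lemma controls the final draw of $\theta$ in Step 3.

\begin{lemma}\label{lem:last}
For every pilot, $P(\pi(\theta)U>8L)\le1/A$.
\end{lemma}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By \eqref{eq:RN}, the pair $(\theta,\omega)$ generated by the algorithm has density $\frac12\ell(\theta)\{U^{-1}+p(\theta)\}$ with respect to $d\theta\,Q(d\omega)$. Also, $\int\ell(\theta)\,Q(d\omega)=1$ for each $\theta$. For bounded $\varphi$ it follows that
\begin{equation}\label{eq:proper}
\E[W\varphi(\theta)]=\iint\varphi(\theta)p(y|\theta)p(\theta)\ell(\theta)\,Q(d\omega)\,d\theta=p(y)\,\E_\pi\varphi .
\end{equation}
In the same way,
\[
\E W^2=2\iint\frac{\E[\wh p(y|\theta)^2]\,p(\theta)^2}{U^{-1}+p(\theta)}\,\ell(\theta)\,Q(d\omega)\,d\theta\le2\int\E[\wh p(y|\theta)^2]p(\theta)\,d\theta .
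\]
The replicates are independent and identically distributed, so the strong law and the central limit theorem give the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Under $P$ we have $v_k=\theta+\Sigma_k^{1/2}\xi_k$, where $\xi_k\sim\N(0,I)$ is independent of $(\theta,\F_k)$. Step 2 gives
\[
e_{k+1}=\sqrt{1-h}\;e_k-\sqrt h\,C_k^{1/2}\xi_k .
\]
If $X\sim\N(x,B)$ and $B\prec4I$, then
\[
\E\exp(|X|^2/8)=\det(I-B/4)^{-1/2}\exp\{x'(I-B/4)^{-1}x/8\}.
\]
Take $B=hC_k$. By \eqref{eq:C}, $\tr(B/4)\le h/2$. Hence $\det(I-B/4)\ge1-h/2\ge e^{-h}$ and $I-B/4\succeq(1-h/2)I$. Since $1-h\le(1-h/2)^2$,
\[
\E_P\big[\exp(|e_{k+1}|^2/8)\,\big|\,\theta,\F_k\big]\le e^{h/2}\exp\{(1-h/2)|e_k|^2/8\}.
\]
Averaging over $\theta\sim\pi_k$ and using Jensen's inequality gives
\begin{equation}\label{eq:drift}
\E_P[G_{k+1}|\F_k]\le e^{h/2}G_k^{1-h/2}.
\end{equation}
Assumption~\ref{ass:scale}(i) gives $G_0\le e$, so $\E_PG_k\le e$ by induction and Jensen's inequality.

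Inequality \eqref{eq:drift} is a multiplicative drift condition of the kind used by \citet{KM}. It shows that $G_k\prod_{j<k}(G_j/e)^{h/2}$ is a supermartingale. As $G_K\ge1$,
\[
\E_P\exp\Big\{\frac h2\sum_{k<K}(\log G_k-1)\Big\}\le e .
\]
By Markov's inequality, with probability at least $1-1/A$,
\[
h\sum_{k<K}(1+\log G_k)\le2hK+2+2\log A\le2\Lambda+4+2\log A\le3\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $a(\theta)=\Sigma_k^{-1/2}(\theta-m_k)$. Under $Q$ and given $\F_k$, the vector $\xi=\Sigma_k^{-1/2}(v_k-m_k)$ is standard normal, and $\ell_k=\exp(a'\xi-|a|^2/2)$. Therefore
\[
\E_Q[(L_k^*)^2|\F_k]=\int_{D_k}\int_{D_k}\exp\{a(\theta)'a(\tilde\theta)\}\,\pi_k(d\theta)\,\pi_k(d\tilde\theta).
\]
Suppose that $|a|^2\le10hd\Lambda$ on $D_k$. Using \eqref{eq:num} and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\begin{equation}\label{eq:second}
\E_Q[(L_k^*)^2|\F_k]\le1+\Big|\int_{D_k}a\,d\pi_k\Big|^2+\frac1{2K}.
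\end{equation}
It remains to verify the bound on $|a|^2$ and to bound the middle term.

\medskip\noindent\emph{Covering draws.} Here $a=\sqrt{h_1}\,|e_k|\,C_k^{-1/2}u_k$. By \eqref{eq:C}, $|a|^2\le h_1d|e_k|^2$, so \eqref{eq:second} applies.

We use the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp} in the following form. If $Y_1,\dots,Y_n$ are independent $d\times d$ matrices with $0\preceq Y_i\preceq\lambda I$ and $\sum_i\E Y_i=I$, then $\sum_iY_i\succeq I/2$ except with probability at most $d\exp\{-1/(8\lambda)\}$. Condition on the history before round $k$, let $\Xi=\int u_ku_k'\,d\mu_k+I/d$, and take
\[
Y_i=n^{-1}\,\Xi^{-1/2}\{u_k(\vartheta_i)u_k(\vartheta_i)'+I/d\}\,\Xi^{-1/2},\qquad\lambda=(d+1)/n .
\]
This shows that
\begin{equation}\label{eq:dom}
\int u_ku_k'\,d\mu_k\preceq2C_k
\end{equation}
except with probability $dA^{-5}$. By \eqref{eq:num}, it holds in all rounds with probability at least $1-1/A$. We show that \eqref{eq:dom} implies $E_k$.

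First consider the covered part $w_k\mu_k\le\pi_k$. For a unit vector $x$, the Cauchy--Schwarz inequality, used twice, and \eqref{eq:dom} give
\begin{align*}
\Big(\int_{D_k}x'a\;w_k\,d\mu_k\Big)^2&\le h_1\int w_k^2|e_k|^2\,d\mu_k\int(x'C_k^{-1/2}u_k)^2\,d\mu_k\\
&\le2h_1\Big(\int w_k^3\,d\mu_k\Big)^{1/2}\Big(\int|e_k|^4\,d\pi_k\Big)^{1/2}.
\end{align*}
The function $t\mapsto(1+\log t)^2$ is concave on $[1,\infty)$, so $\int|e_k|^4\,d\pi_k\le64(1+\log G_k)^2$. Hence
\[
\Big|\int_{D_k}a\,w_k\,d\mu_k\Big|^2\le16h_1\gamma^{-1}(1+\log G_k).
\]

Now consider the missing part, and let $t=\nu_k(\R^d)\le\delta$. We may suppose that $t>0$. Since $\nu_k\le\pi_k$, Jensen's inequality for $\nu_k/t$ gives
\[
\int|e_k|^2\,d\nu_k\le8t\log(G_k/t)\le8\delta\log(e/\delta)(1+\log G_k).
\]
Consequently
\[
\Big|\int_{D_k}a\,d\nu_k\Big|^2\le t\,h_1d\int|e_k|^2\,d\nu_k\le8h_1d\delta^2\log(e/\delta)(1+\log G_k).
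\]
Together the two parts give $|\int_{D_k}a\,d\pi_k|^2\le32h_1b(1+\log G_k)$. By \eqref{eq:second}, the conditional second moment is at most $1+s_k\le e^{s_k}$.

\medskip\noindent\emph{Gaussian approximations.} By Lemma~\ref{lem:drift}, $G_k\le A^5$ for all $k<K$ except with probability $eKA^{-5}\le1/A$. We show that $G_k\le A^5$ implies $E_k$. Jensen's and Markov's inequalities give
\[
\sigma_k^2:=\int|e_k|^2\,d\pi_k\le8\log G_k\le\Lambda,\qquad\pi_k(D_k^c)\le G_ke^{-\Lambda/8}\le A^{-3}\le1/K .
\]
Write
\[
a(\theta)=\Sigma_k^{-1/2}(\theta-c_k)+\Sigma_k^{-1/2}(c_k-\bar\theta_k)+\bar a,\qquad\bar a=\Sigma_k^{-1/2}(\bar\theta_k-m_k)=\int a\,d\pi_k .
\]
We have $C_k\succeq B_k/\tr B_k$ and $\tr\Cov(\pi_k)\le\rho_k^2\sigma_k^2$. Assumption~\ref{ass:gauss} therefore gives $|\bar a|^2\le h_1b\sigma_k^2$.

Since $b\le d$, each of the three terms of $a$ has squared norm at most $h_1d\Lambda$, both pointwise on $D_k$ and in mean under $\pi_k$. Thus $\sup_{D_k}|a|^2$ and $\int|a|^2\,d\pi_k$ are at most $9h_1d\Lambda\le10hd\Lambda$. It follows that
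\[
\Big|\int_{D_k}a\,d\pi_k\Big|^2\le2|\bar a|^2+2\pi_k(D_k^c)\int|a|^2\,d\pi_k\le16h_1b\log G_k+\frac1{2K}.
\]
Again \eqref{eq:second} is at most $1+s_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Since $L_k$ is the conditional density of $v_k$ under $P$ relative to $Q$,
\[
\E_P\big[(L_k^*)^2/L_k\,\big|\,\F_k\big]=\E_Q[(L_k^*)^2|\F_k].
\]
Successive conditioning shows that
\[
T=\prod_{k<K}1_{E_k}\,e^{-s_k}(L_k^*)^2/L_k
\]
satisfies $\E_PT\le1$. Hence $T\le1/\eta$ except with probability $\eta$.

Let $o_k=1-L_k^*/L_k=\pi_{k+1}(D_k^c)$. By Lemma~\ref{lem:drift},
\[
\E_Po_k=P(\theta\notin D_k)\le e^{-\Lambda/8}\,\E_PG_k\le eA^{-8}.
\]
So $\sum_ko_k\le1/2$ except with probability $2eKA^{-8}\le1/A$, and in that case $\prod_k(1-o_k)\ge1/2$.

Exclude these two exceptional events and those of Lemmas~\ref{lem:drift} and~\ref{lem:step}. Then
\[
L=T\exp\Big(\sum_{k<K}s_k\Big)\prod_{k<K}(1-o_k)^{-2}\le\frac4\eta\exp(192b\Lambda+1).\qedhere
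\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Given $(\theta,\omega)\sim P$, draw $\tilde\theta$ from the density $\ell/U$. Then $L/U=\E[\pi(\tilde\theta)|\theta,\omega]$. If $\pi(\theta)U>8L$, the conditional probability that $\pi(\tilde\theta)<\pi(\theta)/4$ must exceed $1/2$. Hence
\begin{equation}\label{eq:pair}
P(\pi(\theta)U>8L)\le2P\big(\pi(\tilde\theta)<\pi(\theta)/4\big).
\end{equation}

We first show that $\tilde\theta$ is close to $\theta$. The density $\ell/U$ is $\N(\wh\theta,H^{-1})$, where $H=\sum_k\Sigma_k^{-1}$ and $\wh\theta$ minimizes $\sum_k(v_k-x)'\Sigma_k^{-1}(v_k-x)$ over $x$. Completing the square in this sum and setting $x=\theta$ gives
\[
(\theta-\wh\theta)'H(\theta-\wh\theta)\le\sum_{k<K}|\xi_k|^2,
\]
with $\xi_k$ as in the proof of Lemma~\ref{lem:drift}. Thus $\E[(\theta-\tilde\theta)'H(\theta-\tilde\theta)]\le(K+1)d$. Moreover, $H\succeq\Sigma_{K-1}^{-1}\succeq hI/(2\rho_K^2)$ and $\rho_K^2\le R^2e^{-\Lambda}=R^2A^{-64}$. By \eqref{eq:num},
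\begin{equation}\label{eq:close}
\E|\theta-\tilde\theta|^2\le2\rho_K^2(K+1)d/h\le R^2A^{-56}.
\end{equation}

The law of $(\theta,\tilde\theta)$ is $\pi(\theta)\,\Gamma(d\theta,d\tilde\theta)$, where
\[
\Gamma(d\theta,d\tilde\theta)=d\theta\,d\tilde\theta\int\frac{\ell(\theta)\ell(\tilde\theta)}U\,Q(d\omega).
\]
Both marginals of $\Gamma$ are Lebesgue measure, by \eqref{eq:RN}.

Partition $\R^d$ into cubes of side $s=r/(A^2\sqrt d)$, with an independent uniform shift of the grid. Let $\bar\pi$ be the density obtained by averaging $\pi$ over each cube. The displacement from a fixed point to a uniform point of its cube has length at most $s\sqrt d$, and its law does not depend on the fixed point. Assumption~\ref{ass:scale}(ii) therefore gives $\E\|\pi-\bar\pi\|_1\le s\sqrt d/r=A^{-2}$.

If $\pi(\tilde\theta)<\pi(\theta)/4$, then one of three events occurs.
\begin{enumerate}
\item The two points lie in different cubes. By \eqref{eq:close}, this has probability at most $\sqrt d\,\E|\theta-\tilde\theta|/s\le A^{-25}$.
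\item $\pi(\theta)>2\bar\pi(\theta)$. Given the grid, this has probability at most $2\int(\pi-\bar\pi)_+=\|\pi-\bar\pi\|_1$.
\item $\pi(\theta)\le2\bar\pi(\tilde\theta)$ and $\pi(\tilde\theta)<\bar\pi(\tilde\theta)/2$. The second marginal of $\Gamma$ is Lebesgue measure, so given the grid this has probability at most
\[
\int2\bar\pi\,1\{\pi<\bar\pi/2\}\le4\int(\bar\pi-\pi)_+=2\|\pi-\bar\pi\|_1 .
\]
\end{enumerate}
The right side of \eqref{eq:pair} is thus at most $2(A^{-25}+3A^{-2})\le1/A$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:exp}]
Let $X=W/p(y)$, and let $\widetilde P$ be the law of one replicate reweighted by $X$. The calculation in \eqref{eq:proper} shows that $(\theta,\omega)$ has law $P$ under $\widetilde P$. It also shows that $Z=\wh p(y|\theta)/p(y|\theta)$ has mean $V$ under $\widetilde P$. From Step 4, $X\le2Z\pi(\theta)U$.

Take $\eta=\eps/30$, so that $1/A\le\eta$, and put
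\[
\tau=64e\,V\eta^{-2}\exp(192b\Lambda).
\]
Markov's inequality gives $\widetilde P(Z>V/\eta)\le\eta$. With Lemmas~\ref{lem:path} and~\ref{lem:last}, this yields
\[
\E[X1\{X>\tau\}]=\widetilde P(X>\tau)\le2\eta+4/A\le\eps/5 .
\]

We finish with the truncation argument of \citet{CD}. For $|\varphi|\le1$, let $\wh I(\varphi)=M^{-1}\sum_iX_i\varphi(\theta_i)$, which has mean $\E_\pi\varphi$ by \eqref{eq:proper}. Split each summand according to whether $X_i\le\tau$. The truncated summands have second moment at most $\tau\E X=\tau$. Hence, if $M\ge4\tau/\eps^2$,
\[
\E|\wh I(\varphi)-\E_\pi\varphi|\le\sqrt{\tau/M}+2\E[X1\{X>\tau\}]\le\eps .
\]
Since $\Lambda=64\log A$, this condition on $M$ follows from \eqref{eq:M} for a suitable absolute constant $\kappa$. Taking $\varphi=1$ proves Theorem~\ref{thm:main}.

The self-normalized estimate $\wh\varphi=\sum_i\bar W_i\varphi(\theta_i)$ satisfies $|\wh\varphi|\le1$ and $\wh\varphi\,\wh I(1)=\wh I(\varphi)$. Therefore
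\[
|\wh\varphi-\E_\pi\varphi|\le|\wh I(1)-1|+|\wh I(\varphi)-\E_\pi\varphi|,
\]
and the right side has mean at most $2\eps$. The selected point $\theta^*$ has $\E\varphi(\theta^*)=\E\wh\varphi$. Taking the supremum over $|\varphi|\le1$ bounds twice the total variation distance by $2\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chains}]
Let $\delta=(d\log ed)^{-1/2}$. Averaging over the chains gives $\mu_k\ge\gamma\mu_k^*$ for a probability measure $\mu_k^*$ within total variation distance $\delta$ of $\pi_k$. Define $w_k$ and $\nu_k$ by $w_k\mu_k=\min(\pi_k,\mu_k^*)$ and $\nu_k=\pi_k-w_k\mu_k$. Then $w_k\le1/\gamma$ and $\int w_k\,d\mu_k\le1$, so Assumption~\ref{ass:cover} holds. Because $\log(e/\delta)\le\log ed$, we have $b\le1/\gamma+1\le2/\gamma$. Apply Theorem~\ref{thm:main}, and note that the cost of one replicate is at most a fixed power of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
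\emph{The two models.} Take the prior $\prod_{i=1}^d15\theta_i^2(1-|\theta_i|)^2$ on $[-1,1]^d$, and consider likelihoods that are constant on each of the $2^d$ orthants. The posterior is then a mixture of translates of the density $\psi(\theta)=\prod_i30\theta_i^2(1-\theta_i)^2$ on $[0,1]^d$. The Fisher information matrix of $\psi$ for location is $40I$, so
\[
\|\psi(\cdot+x)-\psi\|_1\le\int|x'\nabla\psi|\le\sqrt{40}\,|x|.
\]
Assumption~\ref{ass:scale} therefore holds with the stated values.

Let $J$ be the power of two with $\sqrt{d/8}<J\le\sqrt{d/2}$, and put $l=\lfloor\Delta J/12\rfloor$. For $\kappa_1$ large we have $l\ge2$, and hence $J\ge32$. For $j=1,\dots,J$ let
\[
N_j=2^{d-j^2},\qquad f_j=\min\Big\{1,\ \frac14+\frac{3(J-j)}{2J}\Big\}.
\]
The numbers $f_jN_j$ are integers, each at least $2^{d/2}/4$, and $\sum_jN_j<2^d$. Model 0 assigns level $j$ to $N_j$ orthants, and Model 1 assigns it to $f_jN_j$ orthants. In both, the arrangement of the levels is uniformly random. The likelihood is $2^{2Jj}$ on level $j$, and zero on the remaining orthants, which we call level 0.

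The marginal likelihoods $p_0(y)$ and $p_1(y)$ do not depend on the arrangement. Their ratio is the average of $f_j$ with weights proportional to $2^{-(J-j)^2}$. Since $\sum_{i\ge0}i2^{-i^2}<1$,
\[
p_1(y)/p_0(y)\le1/4+3/(2J)<1/3 .
\]
An estimate with relative error at most $1/2$ therefore identifies the model. The laws of a successful algorithm's output under the two models must be at total variation distance at least $1/3$.

\medskip\noindent\emph{The pilots.} Fix $(\beta,t)$. The constraint is empty in both models or in neither, so suppose that it is not empty. In Model 0 the level of a draw from $\pi_{\beta,t}$ has probabilities $q_j\propto2^{-(j-\beta J)^2}$ on an interval $\{j_0,\dots,J\}$. In Model 1 they are proportional to $q_jf_j$. Let $j^*$ be a mode of $q$. Then $q_j\le2^{-i(i-1)}$ when $|j-j^*|=i$, so $q$ gives mass at most $2^{-l^2}$ to $\{|j-j^*|>l\}$.

In Model 0 the pilot is exact. In Model 1 it draws the level from $\tilde q_j\propto q_j\tilde f_j$, where $\tilde f_j=f_{j^*}$ if $|j-j^*|\le l$ and $\tilde f_j=f_j$ otherwise. It then draws from the prior restricted to that level.

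Consecutive values of $\log f_j$ differ by at most $6/J$, so $|\log(\tilde f_j/f_j)|\le6l/J\le\Delta/2$. After normalization, this pilot has accuracy $\Delta$. The distributions $q$ and $\tilde q$ agree conditionally on $|j-j^*|\le l$, and $1/4\le\tilde f_j\le1$. Their total variation distance is thus at most $4\cdot2^{-l^2}$.

\medskip\noindent\emph{Indistinguishability.} Suppose that the algorithm makes at most $k$ calls, and tell it the level of every orthant that a call touches. Given the answers so far, the remaining levels are arranged uniformly over the untouched orthants, because the answers are equally likely under all arrangements consistent with them.

We compare each model with a single reference oracle. This oracle answers a pilot call by drawing a level from $q$, assigning it to a uniformly chosen untouched orthant, and drawing from the prior on that orthant. It answers an evaluation in an untouched orthant with level $j\ge1$ with probability $2^{-j^2}$, and with level 0 otherwise. In a touched orthant it repeats the recorded level.

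In either model, a pilot draw falls in a touched orthant with probability at most $4k2^{-d/2}$, and otherwise its orthant is uniform among the untouched ones. For an evaluation, removing the touched orthants changes the distribution of the level by at most $k2^{-d}$ in total variation. The factors $f_j$ change it by at most $\sum_{j>J/2}2^{-j^2}\le2^{-l^2}$. So each answer can be coupled with the reference answer except with probability $4\cdot2^{-l^2}+4k2^{-d/2}$.

The output laws under the two models are therefore within total variation distance
\[
8k2^{-l^2}+8k^22^{-d/2}.
\]
Since $2l^2\le d/2$, this is less than $1/3$ when $k\le2^{l^2}/50$. Hence $k>2^{l^2}/50$. Finally, $l\ge\Delta J/24\ge\Delta\sqrt d/68$, which gives the claim for suitable $\kappa_1$ and $\kappa_2$.
\end{proof}

\end{document}
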